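# Profit-maximizing operation of hydroelectric plants on a shared river: the exact cost of unpriced water under common runoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separately owned hydro plants on a branching river sell electricity at a given random price, and none pays another for water. Heads are constant, travel times are neglected, and each turbine is at least as large as those immediately above it taken together. The question is how much of the river's maximum profit is then realized. It is answered exactly when all the natural flows follow one random runoff process, in proportion to the turbine capacities. For each such river, over a long enough horizon, the worst-case fraction over all price and runoff processes is given by a finite formula in the heads and capacities, and it is approached in a deterministic drought. The fraction is one if and only if the ratio of cumulative storage to turbine capacity never falls downstream. In that case the value of the stochastic multi-reservoir programme is a sum of single-reservoir values. For unrelated inflows that keep a uniform margin from zero and from the local turbine capacity, a weaker guarantee is proved. It depends only on that margin and on the relative size of the spillways, and it is sharp up to an absolute factor.

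Keywords: Storage hydro, cascades, peak-load pricing, price of anarchy, stochastic programming, efficiency rents.

*Mathematics Subject Classification*: Primary 90B05. Secondary 90C15, 91B76.

*Journal of Economic Literature Classification*: C61, D62, L94, Q25.

## 1 Introduction

Many hydroelectric plants share a river, so that the water released by one is the fuel of the next. Koopmans [12] studied a single reservoir run as part of a cost-minimizing system. Horsley and Wrobel [10] pointed out that in a liberalized industry each plant maximizes its own profit at the market price of electricity, and they solved this problem for a plant with a known inflow. Their solution rests on a shadow price of water, which coordinates the reservoir with the turbine. That price stays inside the plant: nobody pays an upstream owner for timing its releases to suit the plants below. Whether a river can be left to plant-by-plant profit maximization is therefore a separate question.

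It is known that something can be lost. Ambec and Doucet [1] study competition among stations along a river. Lino et al. [14] find that electricity prices alone need not support the efficient dispatch of a cascade, and they propose a wholesale water market. In a stochastic duopoly, Moita and Monte [16] show that an upstream firm can limit its rival's peak output by holding water back off-peak. The size of the loss is harder to determine. The benchmark is a stochastic control problem with one state variable per reservoir, and it is usually treated by approximation [4], [18]. We know of no earlier sharp bound for a general river.

We determine the worst-case loss for every river with *common runoff*. This means that the natural flow at each dam is its turbine capacity times one random process, as happens when rainfall is uniform and turbines are sized to their catchments. The heads are constant, water passes between plants without delay, and turbine capacity does not contract downstream. The number of plants, the branching, the heads and the reservoirs are arbitrary. So are the joint law of price and runoff and the flow of common information about them.

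Let $h_i$, $k_i$ and $K_i$ be the head, the turbine capacity and the reservoir capacity of plant $i$. Let $C_i$ be the total storage at and above it, and write $j\to i$ if $j$ discharges directly into $i$. Starting from the sources, define

$$q_i(\tau)=\min\Big\{\tau k_i,\;K_i+\sum_{j\to i}q_j(\tau)\Big\},\qquad Q_i(\tau)=\min\{\tau k_i,\,C_i\},\tag{1}$$

$$\eta=\min_{\tau>0}\ \frac{\sum_i h_i\,q_i(\tau)}{\sum_i h_i\,Q_i(\tau)}.\tag{2}$$

The results are as follows.

(i) Under common runoff, independent operation secures at least the fraction $\eta$ of the maximum expected profit, and also of the maximum gain from storage. If the horizon exceeds $2\max_i C_i/k_i$, no larger constant is valid for the given river (Theorem 5). In the terminology that derives from [13], $1/\eta$ is the river's price of anarchy.

(ii) One has $\eta=1$ exactly when $C_i/k_i$ never falls downstream. Under common runoff such a river needs no water prices, and each plant operates as it would if all the storage above it were behind its own dam (Corollary 6). With deterministic data, the rent formula of [10] then extends to the whole river (Corollary 7).

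(iii) Without common runoff, there is still a guarantee independent of the river's size, shape and reservoirs. It requires a uniform version of the interiority condition of [10], and its order in the parameters is best possible (Theorem 9).

(iv) Both guarantees carry over to Koopmans's objective, the saving on thermal fuel, in any competitive equilibrium without water prices (Corollary 10).

The argument starts from the fact that optimal regulation can be done in instalments. Suppose a flow is regulated optimally with one reservoir, and the outflow is regulated again with a second, for a turbine of the same size. Then the result is optimal for the two reservoirs combined, whatever the uncertainty (Proposition 2). A downstream plant can therefore earn at least what it could by lending its storage to the catchments above it.

Several ingredients come from elsewhere. Proposition 2 is proved by the lattice exchange that underlies monotone sensitivity results in inventory theory [17], [19]. A deterministic quadratic counterpart is the coincidence, in one dimension, of total variation regularization with total variation flow [2]. Cumulative stocks are the echelon stocks of Clark and Scarf [5]; a decomposition for serial systems with equal capacities is given in [11]. Lemma 4 constructs a lexicographically optimal base in the sense of [8] and [15]. Curves of the form $\sum_j\min\{c_j,\tau a_j\}$ describe fleets of discharging stores in [6] and [7]. The proof of Theorem 9 combines the telescoping used for $K$-divisibility [3] with a randomly shifted geometric scale, as in [9].

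Section 2 sets out the technology, and Section 3 explains formula (2) informally. Section 4 defines independent and joint operation. Section 5 gives the lower bound on a plant's profit that is used in all the later results. Sections 6 and 7 deal with common runoff, Section 8 with other inflows, and Section 9 with fuel savings. Proofs are in the Appendix.

## 2 River technology

There are finitely many plants. Each discharges into at most one other, and there are no cycles. The *basin* $B_i$ consists of $i$ and all the plants upstream of it. A *headwater set* is a union of basins, possibly empty. Any two basins are nested or disjoint, so a headwater set is a disjoint union of basins. For a vector $x$ and a set of plants $U$, we write $x(U)=\sum_{j\in U}x_j$.

Plant $i$ has a reservoir of volume $K_i>0$ and a turbine that takes a flow of at most $k_i>0$. A unit of water passed through the turbine yields $h_i>0$ units of energy. It is assumed throughout that

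$$a_i:=k_i-\sum_{j\to i}k_j\ \ge 0 .\tag{3}$$

Thus $a_i$ is the turbine capacity added for the local catchment of $i$, and $k_i=a(B_i)$. The *cumulative storage* and the *duration* at $i$ are

$$C_i=K(B_i),\qquad D_i=C_i/k_i .$$

The turbine and the spillway together can release at most $\beta k_i$, where $\beta\in[1,\infty)$ is fixed. Spilt water produces nothing at that plant, but it reaches the next one. The case $\beta=1$ is that of no spillage.

Time runs over $[0,T]$, which may span many years. Information is a filtration common to all the owners, and all processes are progressively measurable. The electricity price $p$ is nonnegative, with $\mathbb E\int_0^T p\,dt<\infty$. The local inflow at $i$ is a process $e_i$ with $0\le e_i\le\beta a_i$. The *natural flow* at $i$ is $n_i=\sum_{j\in B_i}e_j$. Relations between flows are understood to hold for almost every time and state.

**Definition** The river has *common runoff* if $e_i=a_ie$ for all $i$ (equivalently, $n_i=k_ie$), for some process $e$ with $0\le e\le\beta$.

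The runoff may vanish for long periods. When $\beta>1$, it may also exceed what the turbines can take.

**Definition** A *stock process* is a process $s(t)=s(0)+\int_0^t\dot s\,dr$ with $\dot s$ bounded, $s(0)$ nonrandom, and $s(T)=s(0)$ almost surely.

As in [10], the level at which the stock begins and ends is a free decision.

| Role | Variable | Notation |
|---|---|---|
| Plant data | reservoir, turbine, head | $K_i,\ k_i,\ h_i$ |
| Derived data | added turbine capacity | $a_i$ |
| | cumulative storage, duration | $C_i,\ D_i$ |
| Random data | price, local inflow, natural flow | $p,\ e_i,\ n_i$ |
| Decisions | release, stock | $y_i,\ s_i$ |
| Derived quantity | actual inflow | $w_i$ |

Table 1: Notation.

## 3 Heuristics: a drought and a loan of storage

Consider a long season without inflow, which begins with the reservoirs full. Electricity is valuable only in short daily peaks, of total length $\tau$. An independent owner releases water only in the peaks, and keeps any surplus for the next season. It can release no more than $\tau k_i$, and no more than its own stock plus what it receives. So its peak output is $q_i(\tau)$.

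A single owner of the river would have the upstream plants release their surplus at night. The lower plants would hold it for a few hours and use it in the next peak. When the days are short, this takes very little room. Every plant can then use all the water above it, up to its turbine's limit, and its peak output is $Q_i(\tau)$.

For example, take two plants in series with equal heads, turbines $(1,2)$ and reservoirs $(8,2)$. At $\tau=5$ the peak outputs are $(5,7)$ under separate ownership and $(5,10)$ under joint ownership, and $\eta=0.8$. With reservoirs $(5,5)$ instead, $\eta=1$.

Two facts explain why no other price or runoff is worse than a drought. First, a plant can use its reservoir as an extension of those above it, although it does not control them. Its profit is thus at least that of a collection of unconnected plants, one for each catchment, among which the storage has been shifted upstream. The profit is also at most that of one plant holding all the storage.

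Second, under common runoff both of these bounds are made up of values of a single concave function, the gain of a unit plant as a function of its duration $d$. In the setting of [10], the slope of this function is the reservoir rent. A concave nondecreasing function that vanishes at zero is a mixture of the functions $\min\{d,\tau\}$, and these are the gains in droughts. The random data affect the bounds only through the weights of the mixture.

## 4 Independent and joint operation

A *single plant* is a triple $(c,k,w)$: a reservoir $c\ge0$, a turbine $k\ge0$, and an inflow process with $0\le w\le\beta k$. Its operation programme, per unit of head, is:

$$\text{maximize } R_k(y):=\mathbb E\int_0^T p\,\min\{y,k\}\,dt\tag{4}$$

$$\text{subject to: } 0\le y\le\beta k,\quad y=w-\dot s \text{ for a stock process with } 0\le s\le c.\tag{5}$$

Coasting ($y=w$) is always feasible. With deterministic data and $\beta=1$, this is the programme of [10, Section 4].

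**Notation** The optimal value of (4)–(5) is $\Pi(c,k,w)$, and $R_{k_i}$ is abbreviated to $R_i$.

**Definition** A *plan* is a family $y=(y_i)$ in which each $y_i$ is feasible for $(K_i,k_i,w_i)$, where

$$w_i=e_i+\sum_{j\to i}y_j .$$

The plan is *independent* if each $y_i$ is optimal for $(K_i,k_i,w_i)$. It is *efficient* if it maximizes the river's profit $P(y)=\sum_ih_iR_i(y_i)$ over all plans.

No plant is affected by those below it. So the independent plans are the Nash equilibria among risk-neutral, price-taking owners. No rule for breaking ties is imposed.

**Notation** The *gains from storage* are $G_i(y)=R_i(y_i)-R_i(n_i)$ and $G(y)=\sum_ih_iG_i(y)$. The maxima of $P$ and $G$ are $P^*$ and $G^*$.

Since $P-G$ is a nonnegative constant, $G(y)\ge\gamma G^*$ implies $P(y)\ge\gamma P^*$ for $\gamma\le1$. A guarantee for the gain is therefore the stronger statement.

**Lemma 1 (Solubility and pooling)** *The programme (4)–(5) has a solution, and both independent and efficient plans exist. The function $\Pi$ is nonnegative and nondecreasing in $c$. It is positively homogeneous and superadditive in $(c,k,w)$, and hence concave. In every plan, $y_i$ is feasible for the pooled plant $(C_i,k_i,n_i)$, so*

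$$R_i(y_i)\le\Pi(C_i,k_i,n_i).\tag{6}$$

## 5 Re-regulation and the lending of storage

Common runoff is not assumed in this section.

**Proposition 2 (Re-regulation)** *If $y$ is any optimal release for $(c,k,w)$, then*

$$\Pi(x,k,y)=\Pi(c+x,k,w)\quad\text{for every }x\ge0 .$$

So a plant loses nothing by adding storage below an optimally run reservoir instead of enlarging that reservoir, as long as the turbine size is the same. This can be applied repeatedly, going up the river.

**Definition** An *upstream reallocation* in $B_i$ is a vector $c=(c_j)_{j\in B_i}\ge0$ such that

$$c(B_j)\ge C_j\ \text{ for all } j\in B_i,\qquad c(B_i)=C_i .\tag{7}$$

**Proposition 3 (Lending of storage)** *For every independent plan $y$, every plant $i$ and every upstream reallocation $c$ in $B_i$,*

$$R_i(y_i)\ \ge\ \sum_{j\in B_i}\Pi(c_j,a_j,e_j).\tag{8}$$

The right-hand side of (8) involves only the data, and not the other owners' decisions. There is one reallocation that is best for droughts of all lengths at once.

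**Lemma 4 (Most even reallocation)** *For every $i$ and $\tau>0$,*

$$q_i(\tau)=\min\{K(B_i\setminus U)+\tau a(U):\ U\subseteq B_i\text{ is a headwater set}\}.\tag{9}$$

*The minimizers $W(\tau)$ can be chosen so as to form a chain under inclusion. Furthermore, there is an upstream reallocation $c$ in $B_i$, with $c_j=0$ whenever $a_j=0$, such that*

$$\sum_{j\in B_i}\min\{c_j,\tau a_j\}=q_i(\tau)\quad\text{for every }\tau>0.\tag{10}$$

## 6 The exact loss under common runoff

**Theorem 5 (Efficiency of independent operation)** *Fix a river satisfying (3), and define $\eta$ by (1)–(2). The minimum in (2) is attained at one of the durations $D_i$. Furthermore:*

1. *For every filtration, every price process and every common runoff, each independent plan $y$ satisfies*
$$G(y)\ge\eta\,G^*\quad\text{and}\quad P(y)\ge\eta\,P^* .$$

2. *Assume that $T>2\max_iD_i$, and let $\eta'>\eta$. Then, with no uncertainty, there exist a continuous price $p>0$ and a continuous common runoff $0<e<1$ for which $G^*>0$ and every independent plan satisfies*
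$$G(y)<\eta'G^*\quad\text{and}\quad P(y)<\eta'P^* .$$

For $N$ plants, $\eta$ is computed in $O(N^2)$ arithmetic operations. It does not depend on $\beta$. By Part 2, the worst case needs neither uncertainty nor floods, and it cannot be avoided by selecting among the equilibria.

A simpler estimate comes from the *imbalance* of a basin. This is the largest amount by which a headwater set's share of the storage exceeds its share of the turbine capacity:

$$\delta_i=\max_{U}\Big(\frac{K(U)}{C_i}-\frac{a(U)}{k_i}\Big),$$

where $U$ ranges over the headwater sets in $B_i$. By (9),

$$q_i(D_i)=(1-\delta_i)\,C_i .\tag{11}$$

The function $q_i$ is concave and nondecreasing, and it vanishes at zero. So $q_i\ge(1-\delta_i)Q_i$, and hence $\eta\ge1-\max_i\delta_i$.

*Comment:* There is no positive lower bound on $\eta$ over all rivers. For two plants in series with equal heads, turbines $(\epsilon,1)$ and reservoirs $(1-\epsilon,\epsilon)$, the choice $\tau=1$ gives $\eta\le3\epsilon$.

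## 7 Rivers that need no water prices

A river is called *ordered* if $D_j\le D_i$ whenever $j\to i$. For example, a cascade with equal turbines and no lateral inflows is ordered and has common runoff, whatever its reservoirs and heads.

**Corollary 6 (Efficiency without water prices)** *One has $\eta=1$ if and only if the river is ordered. On an ordered river with common runoff, a plan is independent if and only if it is efficient. In any such plan, each $y_i$ is optimal for the pooled plant $(C_i,k_i,k_ie)$, and*

$$P^*=\sum_ih_i\,\Pi(C_i,k_i,k_ie).\tag{12}$$

Thus $P^*$ is found from separate programmes with one reservoir each. When their optimal releases are unique, they give the efficient plan itself. On a river that is not ordered, and with $T>2\max_iD_i$, Theorem 5 supplies data for which no independent plan is efficient.

Formula (12) can be differentiated by means of [10, Lemma 8 and Theorem 9]. These results concern a deterministic plant with $\beta=1$, a continuous price $p>0$, a reservoir $c>0$, and $0<\operatorname{ess\,inf}w\le\operatorname{ess\,sup}w<k$. They state that its shadow price of water $\psi$ is unique, and that $\partial\Pi/\partial c$ exists and equals $\mathrm{Var}_c^+(\psi)$, the total rise of $\psi$ around the cycle.

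**Corollary 7 (Reservoir rents on a river)** *Assume that there is no uncertainty, $\beta=1$, and $p$ is continuous and strictly positive. Assume also that the runoff is common with $0<\operatorname{ess\,inf}e\le\operatorname{ess\,sup}e<1$, and that $D_j<D_i$ whenever $j\to i$. Let $\psi_i$ be the shadow price of water of the pooled plant $(C_i,k_i,k_ie)$. Then*

$$\frac{\partial P^*}{\partial K_j}=\sum_{i:\ j\in B_i}h_i\,\mathrm{Var}_c^+(\psi_i).\tag{13}$$

*Under independent operation, the term with index $i$ accrues to plant $i$.*

*Comment:* The owner of reservoir $j$ receives only one term of (13). So even where operation needs no payments between the owners, efficient investment in storage generally does. The other terms are the marginal payments required.

## 8 The case of unrelated inflows

The estimate in terms of imbalance survives departures from common runoff, at the cost of one more factor.

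**Proposition 8 (Nearly common runoff)** *Fix a plant $i$, and put $e=n_i/k_i$. Assume that, for some $\lambda\in[0,1]$ and all $j\in B_i$,*

$$e_j\ge\lambda a_je\quad\text{and}\quad\beta a_j-e_j\ge\lambda a_j(\beta-e).$$

*Then $R_i(y_i)\ge\lambda(1-\delta_i)R_i(y_i')$ for every independent plan $y$ and every plan $y'$.*

Another guarantee involves no imbalance at all. Condition (20) of [10] keeps a plant's inflow away from zero and from its turbine capacity. For this to hold whatever the upstream turbines do, each local inflow must be kept away from $0$ and $a_j$. We use the uniform version

$$\theta a_j\le e_j\le(1-\theta)a_j\quad\text{for all }j,\tag{14}$$

where $0<\theta\le1/2$. No relation between different inflows is assumed.

**Theorem 9 (A guarantee independent of the river)**

1. *Assume (14). Then for every plant $i$, every independent plan $y$ and every plan $y'$,*
$$G_i(y)\ \ge\ \frac{\theta}{2.72\,\beta}\,G_i(y').$$
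*In particular, $G(y)\ge\theta G^*/(2.72\,\beta)$.*

2. *For every $\theta\in(0,1/2]$, $\beta\ge1$ and $\gamma>4\theta/(1+\beta)$, there exist a two-plant river, a horizon and deterministic data satisfying (14), such that $G^*>0$ and $G(y)<\gamma G^*$ for every independent plan.*

In Part 1, $y'$ may be the plan that runs the whole river for the sole benefit of plant $i$. The constant is the same for two plants as for a thousand, so the losses do not compound without limit along the river.

## 9 Fuel savings in a hydro-thermal system

So far the price has been given. To return to Koopmans's objective, let

$$X(y)=\sum_ih_i\min\{y_i,k_i\}$$

be the river's electrical output. Let $\Phi(X)$ be the expected cost of meeting the rest of the demand from other sources. Assume that $\Phi$ is finite and convex on a convex set containing all the feasible outputs.

An *equilibrium without water prices* is a pair $(p,y)$ such that $y$ is independent at the price $p$, and $p$ is a marginal cost. The latter means that

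$$\Phi(X')\ge\Phi(X(y))-\mathbb E\int_0^Tp\,(X'-X(y))\,dt\quad\text{for all }X'.\tag{15}$$

The *fuel saving* of a plan is $S(y)=\Phi(X(n))-\Phi(X(y))$, where $n=(n_i)$ is the plan in which every plant coasts.

**Corollary 10 (Koopmans's objective)** *Let $(p,y)$ be an equilibrium without water prices, and let $y'$ be any plan. Under common runoff, $S(y)\ge\eta S(y')$. In particular, if the river is also ordered, then $y$ minimizes the system's cost. Under (14), $S(y)\ge\theta S(y')/(2.72\,\beta)$.*

## 10 Conclusions

Under common runoff, the most that a river can lose from plant-by-plant profit maximization can be read off its heads and capacities, without any model of prices or hydrology. A loss is possible only when some tributary or upper reach has more storage, relative to its flow, than the basin into which it drains. When none does, the single-plant programme of [10] gives the operation and the value of the whole river.

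The analysis does not cover variable heads, travel times, market power, or turbines that contract downstream. For inflows without common runoff we have given bounds only, and the exact worst case for a given river remains open.

## A Proofs

We use the standard fact that a Lipschitz function has derivative zero almost everywhere on each of its level sets.

**Proof of Lemma 1 (Solubility and pooling).** The feasible pairs $(y,s(0))$ form a nonempty, bounded, closed and convex subset of $L^2\times\mathbb R$, where $L^2$ is the space of square-integrable progressive processes. This set is weakly compact. The function $R_k$ is concave on it, and norm-continuous by dominated convergence. So $R_k$ is weakly upper semicontinuous, and it attains its maximum. The same argument gives an efficient plan.

By (3), $w_i\le\beta k_i$ whatever the plants above $i$ do. An independent plan is therefore obtained by solving the plants' programmes in turn, from the sources down.

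Nonnegativity and monotonicity are immediate, and homogeneity follows by scaling. For superadditivity, add the stocks and the releases of two plants, and use

$$\min\{y+y',k+k'\}\ge\min\{y,k\}+\min\{y',k'\}.$$

Finally, summing the balance equations over $B_i$ gives

$$y_i=n_i-\sum_{j\in B_i}\dot s_j,\tag{16}$$

and $\sum_{j\in B_i}s_j$ is a stock process with values in $[0,C_i]$. ∎

**Proof of Proposition 2 (Re-regulation).** Let $s$ be a stock process for $y$, with values in $[0,c]$. Any release feasible for $(x,k,y)$ is feasible for $(c+x,k,w)$, as is seen by adding $s$ to its stock. This gives "$\le$".

For the converse, let $Y$ be optimal for $(c+x,k,w)$, with a stock process $Z$. Put

$$z=\min\{x,(Z-s)^+\},\qquad A=\{0<Z-s<x\}.$$

Then $z$ is a stock process with values in $[0,x]$, and $\dot z=(\dot Z-\dot s)1_A=(y-Y)1_A$.

The stock process $Z-z$ has values in $[0,c]$. Indeed, it equals $Z$ where $Z\le s$, it equals $s$ on $A$, and it equals $Z-x$ where $Z\ge s+x$.

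Use $z$ with the inflow $y$, and $Z-z$ with the inflow $w$. The two releases are

$$Y'=y-\dot z=Y1_A+y1_{A^c},\qquad y'=Y+\dot z=y1_A+Y1_{A^c}.$$

Both lie in $[0,\beta k]$. So $Y'$ is feasible for $(x,k,y)$, and $y'$ is feasible for $(c,k,w)$. At each time and state, $(Y',y')$ is a permutation of $(Y,y)$, whence

$$R_k(Y')+R_k(y')=R_k(Y)+R_k(y).$$

Since $y$ is optimal, $R_k(y')\le R_k(y)$. Therefore $R_k(Y')\ge R_k(Y)$. ∎

**Proof of Proposition 3 (Lending of storage).** Put $x_j=c(B_j)-C_j\ge0$. Then $x_i=0$, and

$$(K_j+x_j,\ k_j,\ w_j)=(c_j,a_j,e_j)+\sum_{m\to j}(x_m,k_m,y_m).$$

Since $y_j$ is optimal for $(K_j,k_j,w_j)$, Proposition 2 and superadditivity give

$$\Pi(x_j,k_j,y_j)=\Pi(K_j+x_j,k_j,w_j)\ge\Pi(c_j,a_j,e_j)+\sum_{m\to j}\Pi(x_m,k_m,y_m).$$

Sum this over $j\in B_i$, and cancel the terms common to both sides. What remains on the left is $\Pi(0,k_i,y_i)=R_i(y_i)$. ∎

**Proof of Lemma 4 (Most even reallocation).** A headwater set in $B_i$ is either $B_i$ itself or a union of arbitrary headwater sets in the basins $B_j$ with $j\to i$. So the right-hand side of (9) obeys the recursion (1), and this proves (9).

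Consider the upstream reallocations with $c_j=0$ whenever $a_j=0$. They form a compact set. It is nonempty, because each $K_j$ can be assigned to a source $l\in B_j$, where $a_l=k_l>0$. Choose $c$ in this set to minimize $\sum_{a_j>0}c_j^2/a_j$, and put $d_j=c_j/a_j$ for $a_j>0$.

Call a plant $m$ *tight* if $c(B_m)=C_m$. Let $m(j)$ be the first tight plant on the path from $j$ down to $i$, counting $j$ itself. It exists because $i$ is tight.

Suppose that $d_j>0$, and take $l\in B_{m(j)}$ with $a_l>0$. A small transfer of storage from $j$ to $l$ can reduce $c(B_r)$ only for those plants $r$ on the path that come before $m(j)$. None of these is tight, so the transfer preserves (7). By minimality,

$$d_l\ge d_j .\tag{17}$$

Let $W(\tau)$ be the union of the basins $B_{m(j)}$ over all $j$ with $d_j>\tau$. It shrinks as $\tau$ increases. It is a disjoint union of basins of tight plants, so $c(W(\tau))=K(W(\tau))$. By (17), $c_l\ge\tau a_l$ on $W(\tau)$. By construction, $c_l\le\tau a_l$ off $W(\tau)$. Hence

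$$\sum_{l\in B_i}\min\{c_l,\tau a_l\}=\tau a(W(\tau))+K(B_i\setminus W(\tau)).$$

On the other hand, (7) gives $c(B_i\setminus U)\le K(B_i\setminus U)$ for every headwater set $U\subseteq B_i$. So the same sum is at most $\tau a(U)+K(B_i\setminus U)$. Thus $W(\tau)$ is a minimizer in (9), and (10) holds. ∎

The reduction to droughts uses the following elementary representation.

**Lemma 11** *Let $\Gamma(c,r)$ be a concave, positively homogeneous function on $\mathbb R_+^2$ that is nondecreasing in $c$ and vanishes when $c=0$ or $r=0$. For any finite set of pairs $(c,r)$, there are finitely many $\tau_l>0$ and $\mu_l\ge0$ such that, on this set,*

$$\Gamma(c,r)=\sum_l\mu_l\min\{c,\tau_lr\}.\tag{18}$$

**Proof.** Let $\tau_1<\dots<\tau_m$ be the ratios $c/r$ of the given pairs with $c,r>0$, and let $\tau_0=0$. Let $\sigma_l$ be the slope of the chord of $\Gamma(\cdot,1)$ over $[\tau_{l-1},\tau_l]$, and let $\sigma_{m+1}=0$. Then $\mu_l=\sigma_l-\sigma_{l+1}$ is nonnegative, and (18) holds at each $(\tau_l,1)$. Homogeneity gives the rest. ∎

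**Proof of Theorem 5 (Efficiency of independent operation).** The numerator in (2) is concave and nondecreasing, and it vanishes at zero. The denominator is linear below the smallest duration, affine between consecutive durations, and constant above the largest. On these ranges the ratio is, respectively, nonincreasing, quasiconcave and nondecreasing. So it has a minimum at some $D_i$.

*Part 1.* Put

$$\Gamma(c,r)=\Pi(c,r,re)-\Pi(0,r,re).$$

The subtracted term is linear in $r$. So, by Lemma 1, $\Gamma$ meets the assumptions of Lemma 11. For each $i$, let $c^i$ be the reallocation of Lemma 4 in $B_i$. Apply Lemma 11 to all the pairs $(c^i_j,a_j)$ and $(C_i,k_i)$ at once. The resulting weights do not depend on $i$.

For an independent plan $y$, (8) and (10) give

$$G_i(y)\ge\sum_{j\in B_i}\Gamma(c_j^i,a_j)=\sum_l\mu_l\,q_i(\tau_l).\tag{19}$$

For any plan $y'$, (6) gives

$$G_i(y')\le\Gamma(C_i,k_i)=\sum_l\mu_l\,Q_i(\tau_l).\tag{20}$$

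Multiply by $h_i$, sum over $i$, and apply (2) at each $\tau_l$. This gives $G(y)\ge\eta G^*$, and hence $P(y)\ge\eta P^*$.

*Part 2.* The drought is constructed first with step functions, and then smoothed.

*The data.* Let $\tau$ be a duration that minimizes (2). Put $L=T/2$, which exceeds every $D_i$. Fix $\lambda,\epsilon\in(0,1)$, and an integer $M$ with $C_i/M\le(1-\lambda)K_i/2$ for all $i$.

The dry season is $[0,L]$, and there $e=0$. It consists of $M$ equal days. Each day is a night of length $(L-\tau)/M$ with $p=0$, followed by a peak of length $\tau/M$ with $p=1$. In the wet season $(L,T]$, put $e=1$ and $p=\epsilon$. The profit from coasting is $\epsilon H$, where $H=L\sum_ih_ik_i$. No plan earns more than this in the wet season.

*Joint operation.* Let each stock $s_i$ fall linearly from $(1+\lambda)K_i/2$ to $(1-\lambda)K_i/2$ in the dry season, and rise back linearly in the wet season. By (16), the releases are $\lambda C_i/L$ and $k_i-\lambda C_i/L$, and both lie in $[0,k_i]$.

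Now rearrange each plant's release within each day, keeping its daily total of $\lambda C_i/M$. Use the rate $\min\{k_i,\lambda C_i/\tau\}$ in the peak, and the rate $(\lambda C_i-\tau k_i)^+/(L-\tau)\le k_i$ at night. The stocks at the ends of the days are unchanged. Within a day, $s_i$ moves from its starting level by at most $C_i/M$, so it stays in $[0,K_i]$. Therefore

$$P^*\ge\lambda\sum_ih_iQ_i(\tau).\tag{21}$$

*Independent operation.* Let $\chi$ equal $0$ at night and $1$ at all other times. We claim that every independent plan has $y_i\le k_i\chi$.

Assume this for the plants above $i$. Then $w_i\le k_i\chi$, since $e\le\chi$. Put $u=\min\{y_i,k_i\chi\}$, so that $R_i(u)=R_i(y_i)$. If the claim fails at $i$, then $\int_0^Tu<\int_0^Ty_i=\int_0^Tw_i$. Extend all the functions periodically, and define

$$x(t)=\sup_{r\le t}\int_r^t(u-w_i).$$

This function is periodic, Lipschitz and nonnegative. Since $u\le y_i$, it is at most $\sup_r\,(s_i(r)-s_i(t))\le K_i$. Almost everywhere one has $\dot x\ge u-w_i$, with equality on $\{x>0\}$, whilst $\dot x=0$ on $\{x=0\}$.

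So the stock $K_i-x$ gives a release $u'=w_i+\dot x\ge u$ that equals either $u$ or $w_i$ at almost every time. Hence $u'$ is feasible, $u'\le k_i\chi$, and $\int_0^Tu'=\int_0^Tw_i>\int_0^Tu$. As $p\ge\epsilon$ where $\chi=1$, it follows that $R_i(u')>R_i(y_i)$. This contradiction proves the claim.

The dry-season release of plant $i$ is thus at most $\tau k_i$. It is also at most $K_i$ plus the dry-season releases of the plants $j\to i$. By induction it is at most $q_i(\tau)$, and so

$$P(y)\le\sum_ih_iq_i(\tau)+\epsilon H.\tag{22}$$

Take $\lambda$ close to $1$ and $\epsilon$ close to $0$. Then $G^*>0$ by (21). By (21) and (22), both $P(y)/P^*$ and $G(y)/G^*$ are bounded, over all independent plans, by a number smaller than $\eta'$.

*Smoothing.* Take continuous periodic functions $p^m>0$ and $0<e^m<1$ that converge in $L^1$ to $p$ and $e$, with $\int_0^Te^m=\int_0^Te$. The coasting profits converge to $\epsilon H$.

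Let $y'$ be a plan for $e$, with stocks $s'_i$, and let $\alpha\in(0,1)$. For large $m$, the releases $(1-\alpha)y_i'+\alpha k_ie^m$ form a plan for $e^m$, with the stocks

$$(1-\alpha)\Big(s_i'(t)+a_i\int_0^t(e^m-e)\Big)+\alpha K_i/2 .$$

Since $\alpha$ is arbitrary, the lower limit of the maximum profits for $(p^m,e^m)$ is at least $P^*$.

Next, let $y^m$ be any independent plans for $(p^m,e^m)$. Every subsequence has a further one along which the stocks converge uniformly and the releases converge weakly, to a plan $y$ for $e$. Then $\int_0^t(w_i^m-w_i)$ tends to zero uniformly in $t$, and it vanishes at $t=T$.

Let $v$ be feasible for $(K_i,k_i,w_i)$. The same choice of stocks, with $w_i^m-w_i$ in place of $a_i(e^m-e)$, shows that $(1-\alpha)v+\alpha w_i^m$ is feasible for $(K_i,k_i,w_i^m)$ when $m$ is large. Since $y_i^m$ is optimal, $p^m\to p$ in $L^1$, and $R_i$ is weakly upper semicontinuous, it follows that $R_i(y_i)\ge(1-\alpha)R_i(v)$.

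Thus $y$ is independent for $(p,e)$. By upper semicontinuity again, the upper limit of the profits of $y^m$ is at most the right-hand side of (22). So $(p^m,e^m)$ has the required properties for all large $m$. ∎

**Proof of Corollary 6 (Efficiency without water prices).** Taking $U=\emptyset$ and $U=B_i$ in (9) shows that $q_i\le Q_i$. So $\eta=1$ if and only if $q_i=Q_i$ for all $i$. By (11) and the inequality $q_i\ge(1-\delta_i)Q_i$, this means that every $\delta_i$ is zero. Headwater sets are disjoint unions of basins, so $\delta_i=0$ if and only if $D_j\le D_i$ for all $j\in B_i$. This proves the first assertion.

On an ordered river with common runoff, the bounds (19) and (20) coincide. So every independent plan attains (6) at every plant. It is therefore efficient, and (12) holds.

Conversely, by (6) and (12), an efficient plan attains (6) at every plant, because all the heads are positive. Any other release feasible for $(K_i,k_i,w_i)$ is part of a plan, in which the plants below $i$ coast. So it too obeys (6). Hence the efficient plan is independent. ∎

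**Proof of Corollary 7 (Reservoir rents on a river).** The river remains ordered after any small change in the reservoirs. So, by Corollary 6, plant $i$ earns $h_i\Pi(C_i,k_i,k_ie)$ throughout a neighbourhood of $K$, and $P^*$ is the sum of these terms. Differentiate each of them by the result of [10] quoted in Section 7, noting that $\partial C_i/\partial K_j$ is $1$ if $j\in B_i$ and $0$ otherwise. ∎

**Proof of Proposition 8 (Nearly common runoff).** Take $c$ from Lemma 4. The assumptions say that $0\le e_j-\lambda a_je\le\beta(1-\lambda)a_j$. So $(c_j,a_j,e_j)$ is the sum of $\lambda(c_j,a_j,a_je)$ and another single plant. By Lemma 1,

$$\Pi(c_j,a_j,e_j)\ge\lambda\,\Pi(c_j,a_j,a_je)\ge\lambda\,\frac{\min\{c_j,D_ia_j\}}{D_i}\,\Pi(D_i,1,e).$$

The second inequality holds because $\Pi(\cdot,1,e)$ is nonnegative, nondecreasing and concave. Sum over $j\in B_i$, and use (8), (10) and (11), to obtain

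$$R_i(y_i)\ge\lambda(1-\delta_i)\,\Pi(C_i,k_i,n_i).$$

Now apply (6). ∎

In the next proof the pooling bound (6) is too crude, because a large reservoir on a small stream can be filled and emptied only slowly. The basin is cut instead into layers, each with its own limit on the rate.

**Proof of Theorem 9 (A guarantee independent of the river).** *Part 1.* This time put

$$\Gamma(c,r)=\sup\Big\{-\mathbb E\int_0^Tp\,\dot s\,dt:\ s\text{ is a stock process},\ 0\le s\le c,\ |\dot s|\le r\Big\}.$$

This function meets the assumptions of Lemma 11, as is seen by scaling and adding stocks. Take $c$ and $W(\cdot)$ from Lemma 4. Apply Lemma 11 to the pairs $(c_j,\theta a_j)$ together with all the pairs $(K(U\setminus U'),\beta a(U))$, where $U'\subseteq U\subseteq B_i$ are headwater sets.

By (14), if $|\dot s|\le\theta a_j$ then $e_j-\dot s\in[0,a_j]$. So $\Pi(c_j,a_j,e_j)\ge\mathbb E\int_0^Tpe_j\,dt+\Gamma(c_j,\theta a_j)$. Also $n_i\le k_i$, so $R_i(n_i)=\mathbb E\int_0^Tpn_i\,dt$. Hence, by (8) and (10),

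$$G_i(y)\ge\sum_l\mu_l\,q_i(\theta\tau_l).\tag{23}$$

Now let $s_j$ be the stocks of the plan $y'$. For a headwater set $U$, let $Y_U$ be the total release of the lowest plants of its maximal basins. Then $0\le Y_U\le\beta a(U)$, and $\sum_{j\in U}\dot s_j=\sum_{j\in U}e_j-Y_U$. So, for headwater sets $U'\subseteq U$,

$$\sum_{j\in U\setminus U'}\dot s_j=\sum_{j\in U\setminus U'}e_j+Y_{U'}-Y_U\ \in\ [-\beta a(U),\,\beta a(U)].$$

By (16), $G_i(y')\le-\mathbb E\int_0^Tp\sum_{j\in B_i}\dot s_j\,dt$. Therefore, for any chain of headwater sets $U_m$ that increases from $\emptyset$ to $B_i$,

$$G_i(y')\le\sum_m\Gamma\big(K(U_m\setminus U_{m-1}),\,\beta a(U_m)\big)=\sum_l\mu_l\,J(\tau_l),\tag{24}$$

where

$$J(\tau)=\sum_m\min\{K(U_m\setminus U_{m-1}),\ \tau\beta a(U_m)\}.$$

The chain is chosen at random, as follows. Let $\mathcal W$ consist of $\emptyset$, $B_i$ and the sets $W(\tau)$. Let $\rho=\exp(1)$, and let $\xi$ be uniform on $[0,1)$. For $m\in\mathbb Z$, let $U_m$ be the largest member of $\mathcal W$ with $a(U_m)\le\rho^{m+\xi}$. A nonempty headwater set $U$ has $a(U)>0$. So $U_m=\emptyset$ for all sufficiently negative $m$, and $U_m=B_i$ for all large $m$.

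Take a nonempty $W\in\mathcal W$, and let $m^*$ be the least integer with $\rho^{m^*+\xi}\ge a(W)$. Then $U_{m^*}\supseteq W$. Bound the terms of $J$ by their first entries for $m>m^*$, and by their second entries for $m\le m^*$. This gives

$$J(\tau)\le K(B_i\setminus W)+\tau\beta\,\frac{\rho}{\rho-1}\,\rho^{m^*+\xi}.$$

The variable $m^*+\xi-\ln a(W)$ is uniform on $[0,1)$, so $\rho^{m^*+\xi}$ has mean $(\rho-1)a(W)$. The mean of $J(\tau)$ is thus at most $K(B_i\setminus W)+\rho\beta\tau\,a(W)$. This bound holds for $W=\emptyset$ as well, since $J\le C_i$. For $W=W(\rho\beta\tau)$, it equals $q_i(\rho\beta\tau)$.

Average (24) over $\xi$, and then use the concavity of $q_i$ and (23):

$$G_i(y')\le\sum_l\mu_l\,q_i(\rho\beta\tau_l)\le\frac{\rho\beta}{\theta}\sum_l\mu_l\,q_i(\theta\tau_l)\le\frac{\rho\beta}{\theta}\,G_i(y).$$

Since $G_i(y)\ge0$ by (23), and $\rho<2.72$, Part 1 follows.

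*Part 2.* Let $1\to2$, with $k_1=1$ and $k_2=1+\beta$, so that $a_1=1$ and $a_2=\beta$. For an integer $M$, put

$$K_1=M\beta(1+\beta),\qquad K_2=2\beta(1+\beta),\qquad L=K_1/\theta .$$

There are $M$ days. Each is a night of length $1$ with $p=0$, followed by a peak of length $\beta$ with $p=1$. After them comes a final season of length $L$ with $p=\epsilon\in(0,1)$. Let $e_1$ equal $1-\theta$ in the peaks and $\theta$ at other times. Let $e_2=\theta\beta$ throughout. Then (14) holds. The natural flow at plant 2 amounts to $M\beta(1-\theta+\theta\beta)$ over the peaks.

*Joint operation.* Let plant 1 release at the rate $\beta$ throughout the $M$ days. Its stock falls by at most $K_1$, and it can be restored in the final season because $\theta L=K_1$.

Plant 2 then receives $\beta(1+\theta)(1+\beta)\le K_2$ each day. Let it release at the rate $k_2$ in the peak, and at the rate $\theta\beta k_2$ at night. This disposes of exactly the day's inflow, so the range of its stock is at most $K_2$. Let it coast in the final season. For this plan $y'$,

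$$G_2(y')\ge M\beta\big(\theta+\beta(1-\theta)\big)-\epsilon Lk_2\ge\tfrac12M\beta(1+\beta)-\epsilon Lk_2 .$$

*Independent operation.* Every feasible release of plant 1 satisfies

$$R_1(y_1)\le(1-\epsilon)M\beta+\epsilon\int_0^Te_1\,dt .$$

Equality holds exactly when the turbine is at capacity in the peaks, and no water is spilt or released at night. Such a release is feasible. The stock rises by $\theta$ each night and falls by $\theta\beta$ in each peak. The rate $\theta-M\theta(\beta-1)/L\ge0$ restores it in the final season, and its range is at most $M\theta\beta\le K_1$.

So in every independent plan, plant 1 releases exactly $M\beta$ during the $M$ days. The peak output of plant 2 is then at most $K_2+M\beta+M\theta\beta(1+\beta)$. Hence

$$G_2(y)\le K_2+2\theta\beta M+\epsilon Lk_2 .$$

The ratio of the two bounds tends to $4\theta/(1+\beta)$ when first $\epsilon\to0$ and then $M\to\infty$. Fix $M$ and $\epsilon$ so that the bound for $G_2(y')$ is positive and the ratio is below $\gamma$. Finally take $h_2=1$ and $h_1$ small enough. ∎

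**Proof of Corollary 10 (Koopmans's objective).** Let $\gamma\in(0,1]$ be the constant of Theorem 5 or Theorem 9, whichever applies, so that $G(y)\ge\gamma G(y')$ at the price $p$. Put $X'=(1-\gamma)X(n)+\gamma X(y')$. Then

$$\mathbb E\int_0^Tp\,(X'-X(y))\,dt=\gamma G(y')-G(y)\le0 .$$

By (15) and convexity,

$$\Phi(X(y))\le\Phi(X')\le(1-\gamma)\Phi(X(n))+\gamma\,\Phi(X(y')),$$

which is the inequality $S(y)\ge\gamma S(y')$. ∎
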